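\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\epsilon}
\newcommand{\half}{\tfrac12}
\newcommand{\inner}[1]{\langle #1\rangle}

\title{Optimal Regularization for Learning with Group Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A group norm measures each column of a matrix by an inner norm and combines the results by an outer norm. Kakade, Shalev-Shwartz and Tewari showed that the smoothness constants of the two norms add when the outer norm is a Q-norm, and deduced regret and generalization bounds. We remove the Q-norm hypothesis and prove a matching lower bound. For arbitrary group norms on the data and on the predictors, we assemble a strongly convex regularizer from regularizers for the parts. If the parts are optimal, its guarantee is within a factor $5$ of that of the best regularizer. The Q-norm condition turns out to be necessary and sufficient for the additive rule. We also determine, up to absolute constants, the Rademacher complexity of a group norm ball on every sample, and the minimax regret at every horizon for two broad families, in terms of the corresponding quantities for the parts.
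\end{abstract}

\section{Introduction}

When the parameters of a predictor fall into groups, a learner faces two problems. It must find out how much weight each group deserves, and it must find a direction inside each group. This happens in multi-task learning, multi-class prediction and kernel learning. One would like to read off the difficulty of the whole problem from the difficulty of these two parts.

\citet{KST} approach this question through the duality between strong convexity and strong smoothness. For a matrix with columns $\bX^1,\dots,\bX^d$, let
\[
\|\bX\|_{\Psi,\Phi}=\Phi\big(\Psi(\bX^1),\dots,\Psi(\bX^d)\big).
\]
Their Group Norms theorem assumes that $\Psi$ and $\Phi$ are absolutely symmetric, that $\Psi^2$ and $\Phi^2$ are $\sigma_1$- and $\sigma_2$-smooth with respect to $\Psi$ and $\Phi$, and that $\Phi$ is a \emph{Q-norm}, meaning that $x\mapsto\Phi(\sqrt{|x|})^2$ is a norm. It concludes that $\|\cdot\|_{\Psi,\Phi}^2$ is $(\sigma_1+\sigma_2)$-smooth. The conjugate function is then a regularizer with good online and batch guarantees.

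The Q-norm condition is restrictive. It excludes $\ell_p$ for $p<2$, and also the sum of the $k\ge2$ largest absolute entries. In addition, the theorem uses one norm for both the data and the comparison class, and it has no lower bound. We address all three points. In the simplest case, with $\Gamma$ denoting the best constant in a regret bound $\Gamma\sqrt T$ obtainable from a strongly convex function, our result reads
\begin{equation}\label{eq:intro}
\Gamma(\|\cdot\|_{\Psi,\Phi})\ \asymp\ \Gamma(\Phi)+R(\Phi)\,\Gamma(\Psi).
\end{equation}
Here $R(\Phi)\ge1$ is the $2$-convexity constant of $\Phi$, which equals $1$ exactly for Q-norms. Throughout, $\asymp$ and $\gtrsim$ hide absolute constants only.

\subsection{Our Contributions}

\begin{itemize}
\item We determine $\Gamma$ within a factor $5$ for every pair of group norms, in terms of the columns and one vector problem (Theorem~\ref{thm:main}). No Q-norm condition, smoothness or permutation symmetry is assumed. The columns may carry different norms, and the data and comparison norms need not be dual. The regularizer is given by a formula.

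\item In the setting of \citet{KST}, but without the Q-norm condition, an explicit change of the outer norm gives smoothness $(R\sqrt{\sigma_1}+\sqrt{\sigma_2})^2$. The coefficient $R=R(\Phi)$ is optimal for every $\Phi$. For Q-norms we lower $\sigma_1+\sigma_2$ to $\sigma_1+\sigma_2-2$, which is optimal up to an additive $2$ (Theorem~\ref{thm:smooth}).

\item We give a two-sided formula for the minimax regret at \emph{each} horizon. It holds for arbitrary columns if the outer data norm is a Q-norm, and for arbitrary outer norms if the columns are $\ell_r$ spaces (Theorem~\ref{thm:horizon}). It can fail when both hypotheses are dropped (Theorem~\ref{thm:counter}).

\item For batch learning, the analogous formula holds on every sample with no hypothesis on the norms (Theorem~\ref{thm:batch}).
\end{itemize}

These results reduce a group problem to its parts. We evaluate the outer vector problem only in special cases, and we make no claim about running time.

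\subsection{Related work}

\noindent{\bf Smoothness of direct sums:}
The study of moduli of smoothness of direct sums goes back at least to \citet{Figiel}. Additive bounds for an outer $\ell_p$ norm with $p\ge2$ were given by \citet{JN} and \citet{Naor}. For these outer norms the constant $\sigma_1+\sigma_2-2$ is known; see \citet[Proposition 2.2]{vNV}. The theorem of \citet{KST} is the most general additive bound that we know of.

\medskip
\noindent{\bf Optimal regularizers:}
\citet{SST}, building on \citet{Pisier75}, showed that some regularizer is always optimal up to logarithmic factors. \citet{GSJ} removed the logarithms for the coefficient of $\sqrt T$. These theorems do not say how that coefficient depends on the parts of a group norm. Corollary~\ref{cor:universal} is a version of the latter result. Its proof, and the first case of Theorem~\ref{thm:horizon}, are related to the comparison of equal-norm and ordinary martingale type by \citet{Wenzel}.

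\medskip
\noindent{\bf Ingredients of the construction:}
Learning magnitudes and directions separately is a known device \citep{CO}, as is the related decomposition of regret over a game tree \citep{CFR}. Our regularizer uses the dilation of \citet{Hoda}. It also uses the $2$-convex envelope of a lattice norm \citep[Section 1.d]{LT}, whose unit ball appears in learning theory as the quadratic hull \citep{LD}. Our contribution is to place the dilated functions inside the dual of this envelope, and to prove that the result is optimal.

\medskip
\noindent{\bf Rademacher bounds:}
\citet{CMR} gave bounds for kernel learning with $\ell_p$ constraints on the kernel weights. For group Lasso and related classes, \citet{MPR} bounded the complexity by that of the hardest group plus $\sqrt{\ln d}$ times a weak variance parameter. Theorem~\ref{thm:batch} is a two-sided version for every outer norm. Its proof adapts the Gaussian rotation argument of Maurey and Pisier \citep{Pisier86}.

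\subsection{Organization}

Section~\ref{sec:prelim} fixes the setting and states the results on regularizers, which Section~\ref{sec:reg} interprets. Section~\ref{sec:online} treats fixed horizons, and Section~\ref{sec:batch} treats batch and kernel learning. The longer proofs are in the appendix.

\section{Preliminaries and Techniques}\label{sec:prelim}

\subsection{Notation}

All spaces are real and finite dimensional. A subscript $\star$ denotes the dual norm and a superscript $\star$ the Fenchel conjugate. Products, quotients, squares and square roots of vectors in $\reals^d$ are coordinatewise. A norm on $\reals^d$ is \emph{absolute} if it is invariant under sign changes. Such a norm is monotone in the absolute values of the coordinates.

We use the midpoint forms of the usual definitions. A function $f$ is $\beta$-strongly convex, and a convex function $U$ is $\sigma$-smooth, with respect to $\|\cdot\|$ if
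\[
\half f(w+\delta)+\half f(w-\delta)\ge f(w)+\tfrac\beta2\|\delta\|^2,
\qquad
\half U(y+h)+\half U(y-h)\le U(y)+\tfrac\sigma2\|h\|^2 .
\]
A closed convex $f$ is $\beta$-strongly convex with respect to a norm if and only if $f^\star$ is $1/\beta$-smooth with respect to the dual norm \citep{KST}.

The $\eps_t$ are independent uniform signs. A \emph{tree} is a sequence of vectors $x_t=x_t(\eps_1,\dots,\eps_{t-1})$. We use three standard facts. First, $\|\cdot\|_p^2$ is $2(p-1)$-smooth with respect to $\|\cdot\|_p$ for $2\le p<\infty$ \citep{BCL}. Second, for $1\le p\le2$, Clarkson's inequality $|y+h|^p+|y-h|^p\le2|y|^p+2|h|^p$ gives, for every tree,
\begin{equation}\label{eq:clarkson}
\E\Big\|\sum_t\eps_tx_t\Big\|_p^p\le\E\sum_t\|x_t\|_p^p .
\end{equation}
Third, for fixed scalars or Euclidean vectors $x_t$, Khintchine's inequality holds in the form $\E\|\sum_t\eps_tx_t\|_2\ge(\half\sum_t\|x_t\|_2^2)^{1/2}$ \citep{LO}.

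\subsection{Strong Convexity and Minimax Regret}

A learning problem is described by a \emph{pair} of norms $(\Psi,\Psi')$ on one space. The data, or the gradients of the losses, lie in the unit ball of $\Psi$. The comparison class $\mc W$ is the unit ball of $\Psi'_\star$, so that $\Psi'(y)=\max_{w\in\mc W}\inner{w,y}$. We write a single norm in place of the pair when $\Psi'=\Psi$.

\begin{definition}
The \emph{radius} of the pair is $\rho=\max_{\Psi(x)\le1}\Psi'(x)=\max_{w\in\mc W}\Psi_\star(w)$. A \emph{regularizer of size} $\gamma$ is a closed function $f:\mc W\to[0,\gamma^2/2]$ that is $1$-strongly convex with respect to $\Psi_\star$. The infimum of the sizes of regularizers is $\Gamma(\Psi,\Psi')$. For $a\in\reals_+^T$, let
\[
S(a)=\max\Big\{\E\,\Psi'\Big(\sum_{t=1}^T\eps_tx_t\Big)\ :\ x\text{ a tree with }\Psi(x_t)\le a_t\Big\},
\qquad S_T=S(1,\dots,1).
\]
\end{definition}

Given a regularizer of size $\gamma$, the Regret and Generalization theorems of \citet{KST} yield cumulative regret at most $\gamma\sqrt T$ and Rademacher complexity at most $\gamma/\sqrt n$. So $\Gamma$ is the best constant their framework can deliver. The quantity $S_T$ is the sequential Rademacher complexity. The minimax cumulative regret $\mathrm{Reg}_T$ of online convex optimization satisfies $S_T\le\mathrm{Reg}_T\le2S_T$ \citep[Section 4]{SST}.

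\begin{lemma}\label{lem:U}
For each $T$ there is a convex function $U_T$, $\rho$-Lipschitz with respect to $\Psi$, such that $\Psi'\le U_T\le\Psi'+S_T$ and
\[
\half U_T(y+h)+\half U_T(y-h)\le U_T(y)+\frac{S_T}{T}\,\lceil\Psi(h)\rceil^2\qquad\text{for all }y,h.
\]
\end{lemma}

\begin{proof}
Let $U_T(y)=\sup\E[\Psi'(y+\sum_{t\le\tau}\eps_tx_t)-\tau S_T/T]$, where the supremum is over trees with $\Psi(x_t)\le1$ and bounded stopping times $\tau\ge0$. This function is convex, $\rho$-Lipschitz and at least $\Psi'$. Cutting time into blocks of length $T$ gives
\[
\E\,\Psi'\Big(\sum_{t\le\tau}\eps_tx_t\Big)\le S_T\sum_{j\ge0}\mathbb P(\tau>jT)\le S_T(1+\E\tau/T),
\]
so $U_T\le\Psi'+S_T$. For $\Psi(h)\le1$, the midpoint inequality follows by using $h$ as the first vector of the tree. In general, let $k=\lceil\Psi(h)\rceil$. A second difference with step $h$ is a combination of second differences with step $h/k$, with weights $k-|j|$ for $|j|<k$. These weights sum to $k^2$.
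\end{proof}

The next statement is due to \citet{GSJ}, apart from the value of the constant.

\begin{corollary}\label{cor:universal}
We have $S_T\le\Gamma\sqrt T$ for all $T$, and $\liminf_TS_T/\sqrt T\ge\Gamma/2$.
\end{corollary}

\begin{proof}
If $f$ has size $\gamma$, then $\Psi'\le f^\star+\gamma^2/2$, $f^\star(0)\le0$, and $f^\star$ is $1$-smooth. Hence $\lambda S_T\le\gamma^2/2+\lambda^2T/2$ for all $\lambda>0$, which gives the first claim.

Let $s$ be the lower limit; it is positive by Khintchine's inequality. Along a subsequence, $S_T/\sqrt T\to s$ and the $\rho$-Lipschitz functions $U_T(\sqrt T\,y)/\sqrt T$ converge pointwise. The limit $U$ is convex and $2s$-smooth, and $\Psi'\le U\le\Psi'+s$. So $U^\star$ has domain $\mc W$ and takes values in $[-s,0]$ there. Thus $2s(U^\star+s)$ is a regularizer of size $2s$.
\end{proof}

\subsection{Strongly Convex Functions for Group Norms}

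Give column $i\in\{1,\dots,d\}$ its own pair $(\Psi_i,\Psi_i')$, with comparison class $\mc W_i$, radius $\rho_i$, and quantities $\Gamma_i$, $S^i(a)$, $S^i_T$. The columns may have different dimensions. Let $\Phi,\Phi'$ be absolute norms on $\reals^d$. The \emph{group pair} is
\[
\|\bX\|=\Phi\big((\Psi_i(\bX^i))_i\big),\qquad \|\bX\|'=\Phi'\big((\Psi_i'(\bX^i))_i\big).
\]
From now on, $\Gamma$, $S_T$ and $\mathrm{Reg}_T$ refer to this pair unless we say otherwise. We have $\|\W\|_\star=\Phi_\star((\Psi_{i\star}(\W^i))_i)$. Let $\mc B$ be the unit ball of $\Phi'_\star$. Call $w\in\mc B$ \emph{feasible} for $\W$ if $w\ge0$ and $\W^i\in w_i\mc W_i$ for all $i$. The comparison class consists of the matrices that have a feasible $w$.

The \emph{outer pair} is $(\Phi(\cdot/\rho),\Phi')$ on $\reals^d$, where $\rho=(\rho_i)_i$. It describes the problem that is left when the direction of each column is known. The cost of the directions will be measured using
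\[
\mc V=\mathrm{conv}\{a^2:\Phi(a)\le1\},\qquad
\Theta(z)=\max_{v\in\mc V}\sum_i\sqrt{v_i}\,|z_i|,\qquad
R(\Phi)=\max_{v\in\mc V}\Phi(\sqrt v).
\]
The set $\mc V$ contains the mean squared column lengths that the data can sustain over many rounds. Clearly $\Theta$ is an absolute norm and $\Phi_\star\le\Theta\le R(\Phi)\Phi_\star$. Also, $R(\Phi)=1$ exactly when $\{a^2:\Phi(a)\le1\}$ is convex, that is, when $\Phi$ is a Q-norm. We need the following standard property of $\Theta$.

\begin{lemma}\label{lem:theta}
For all $z,\eta\in\reals^d$, $\ \Theta(\sqrt{z^2+\eta^2})^2\ge\Theta(z)^2+\Theta(\eta)^2$.
\end{lemma}

\begin{proof}
Let $v$ and $v'$ attain $\Theta(z)$ and $\Theta(\eta)$. Test with $\lambda v+(1-\lambda)v'$ and apply Cauchy--Schwarz in each coordinate. This gives $\Theta(\sqrt{z^2+\eta^2})\ge\sqrt\lambda\,\Theta(z)+\sqrt{1-\lambda}\,\Theta(\eta)$. Now maximize over $\lambda\in[0,1]$.
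\end{proof}

The following is our main result. It is proved in Appendix~\ref{app:main}.

\begin{theorem}[General Group Norms]\label{thm:main}
Let $A=\Gamma(\Phi(\cdot/\rho),\Phi')$ and $B=\max_{v\in\mc V}\Phi'((\Gamma_i\sqrt{v_i})_i)$. Then
\[
\max\{A,\ B/\sqrt8\}\ \le\ \Gamma\ \le\ A+\sqrt2\,B .
\]
In particular, $\Gamma\le A+\sqrt2B\le5\Gamma$.

The upper bound comes from the following construction. Let $g$ be a regularizer of size $\alpha$ for the outer pair, and let $f_i$ be one of size $\gamma_i$ for column $i$. Put $c_i=\gamma_i/\sqrt2$, $b=\sqrt2\max_{v\in\mc V}\Phi'(\gamma\sqrt v)$ and $\theta=\alpha/(\alpha+b)$. Then
\begin{equation}\label{eq:F}
F(\W)=\min_{w\ \mathrm{feasible}}\ \frac{g(w)}{\theta}+\frac{\Theta\big(P(\W,w)\big)^2}{2(1-\theta)},
\qquad
P_i(\W,w)=w_i\Big(c_i+\frac{f_i(\W^i/w_i)}{c_i}\Big),
\end{equation}
with $P_i=0$ when $w_i=0$, is a regularizer of size $\alpha+b$ for the group pair.
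\end{theorem}

When the inner and outer norms are already smooth, the regularizer can be taken to be a squared group norm, and the constants improve. The proof is in Appendix~\ref{app:smooth}.

\begin{theorem}[Smooth Group Norms]\label{thm:smooth}
Let $\Phi$ be an absolute norm and $R=R(\Phi)$. In (a) and (c), assume that $\Psi^2$ and $\Phi^2$ are $\sigma_1$- and $\sigma_2$-smooth with respect to $\Psi$ and $\Phi$.
\begin{enumerate}
\item[(a)] Let $\theta=\sqrt{\sigma_2}/(R\sqrt{\sigma_1}+\sqrt{\sigma_2})$, and define $\hat\Phi$ by $\hat\Phi_\star^2=\theta\,\Phi_\star^2+(1-\theta)\,\Theta^2/R^2$. Then $\Phi\le\hat\Phi\le R\Phi$, and $\|\cdot\|^2_{\Psi,\hat\Phi}$ is $(R\sqrt{\sigma_1}+\sqrt{\sigma_2})^2$-smooth with respect to $\|\cdot\|_{\Psi,\Phi}$.
\item[(b)] For every $\sigma_1\ge2$ and $\sigma<R^2\sigma_1$, there is an absolutely symmetric $\Psi$ with $\sigma_1$-smooth square for which the following holds. No norm that dominates $\|\cdot\|_{\Psi,\Phi}$ has a square that is $\sigma$-smooth with respect to $\|\cdot\|_{\Psi,\Phi}$.
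\item[(c)] If $\Phi$ is a Q-norm, then $\|\cdot\|_{\Psi,\Phi}^2$ is $(\sigma_1+\sigma_2-2)$-smooth with respect to $\|\cdot\|_{\Psi,\Phi}$. For no $\sigma_1,\sigma_2\ge2$ can this constant be replaced by $\sigma_1+\sigma_2-4$.
\end{enumerate}
\end{theorem}

\subsection{Putting it all together}

Theorem~\ref{thm:main} and Corollary~\ref{cor:universal} show that mirror descent with \eqref{eq:F} is optimal among all algorithms, up to a constant, for long horizons.

\begin{corollary}
For every group pair, $\mathrm{Reg}_T\le(A+\sqrt2B)\sqrt T$ for all $T$, and
\[
\liminf_{T\to\infty}\ \mathrm{Reg}_T/\sqrt T\ \ge\ (A+\sqrt2B)/10 .
\]
\end{corollary}

Letting $\sigma_1\to\infty$ in Theorem~\ref{thm:smooth}(b), and using part (c) for the converse, gives a characterization.

\begin{corollary}
Let $\Phi$ be an absolute norm with $\sigma_2$-smooth square. The function $\|\cdot\|^2_{\Psi,\Phi}$ is $(\sigma_1+\sigma_2)$-smooth for all $\sigma_1$ and all $\Psi$ with $\sigma_1$-smooth square if and only if $\Phi$ is a Q-norm.
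\end{corollary}

\section{Group Regularization}\label{sec:reg}

Take $\Psi_i=\Psi_i'=\Psi$ and $\Phi'=\Phi$. Then $\rho_i=1$, and Theorem~\ref{thm:main} becomes \eqref{eq:intro}. For $\Phi=\ell_p^d$ with $p\ge2$ we have $R=1$, so the inner and outer costs add. For $p\le2$ both $R$ and $\Gamma(\Phi)$ have order $d^{1/p-1/2}$, so the costs multiply.

In general neither rule is correct. Suppose the data have total length at most $1$ on the first $k\le d/2$ columns, and length at most $1$ on each other column. That is,
\[
\Phi(a)=\max\Big\{\sum_{i\le k}|a_i|,\ \|a\|_\infty\Big\}.
\]
Then $R^2=k$ and $\Gamma(\Phi)^2\asymp k+\ln d$. With $\Psi=\ell_\infty^m$ and $m\ge2$ we obtain
\[
\Gamma^2\asymp\ln d+k\ln m .
\]
The sum rule would predict $\ln d+k+\ln m$, and the product rule $(\ln d+k)\ln m$. The cost of choosing among the groups is paid once. Only the factor $R$ multiplies the cost inside a group.

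\section{Online learning at a fixed horizon}\label{sec:online}

In high dimension the regret can be far below $\Gamma\sqrt T$ at the horizon of interest. The natural analogues of $A$ and $B$ at horizon $T$ are
\[
A_T=S_T\text{ of the outer pair},\qquad
B_T=\max_{\substack{a_1,\dots,a_T\ge0\\ \Phi(a_t)\le1}}\Phi'\Big(\big(S^i(a_{1,i},\dots,a_{T,i})\big)_i\Big).
\]
In $B_T$ the column lengths are fixed in advance, and each column is played separately.

\begin{theorem}[Regret]\label{thm:horizon}
For every group pair and every $T$, $S_T\ge\max\{A_T,B_T\}$. In the other direction:
\begin{enumerate}
\item[(a)] If $\Phi$ is a Q-norm, then $S_T\le A_T+20\max_{\Phi(a)\le1}\Phi'((a_iS_T^i)_i)\le A_T+20B_T$.
\item[(b)] If each $\Psi_i=\Psi_i'$ is the norm of a space $\ell_{r_i}^{m_i}$ with $r_i\in[1,\infty]$, then $S_T\le A_T+46B_T$.
\end{enumerate}
In both cases $\mathrm{Reg}_T\asymp A_T+B_T$.
\end{theorem}

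The proof is in Appendix~\ref{app:horizon}. In neither case is there a restriction on $\Phi'$. A common assumption on the data is that each column is bounded. Under this assumption the outer term has a closed form for every symmetric group penalty.

\begin{corollary}\label{cor:box}
Let $\Phi=\ell_\infty^d$, let $\Phi'$ be absolutely symmetric, and let $\rho_i=1$ for all $i$. Then for every $T$,
\[
\mathrm{Reg}_T\asymp\Phi'\big((S^i_T)_i\big)+\Phi'(h),\qquad h_j=\min\big\{T,\sqrt{T\ln(ed/j)}\big\}.
\]
\end{corollary}

For example, let $\Phi'(y)=\|y\|_1/d+\|y\|_\infty/\sqrt{\ln d}$ and take identical columns. Then $\Phi'(h)=O(\sqrt T)$, so the regret has the same order as for one column. Applying the Group Norms theorem of \citet{KST} to any outer norm that dominates $\Phi'$ leaves a term of order at least $\sqrt{T\ln d/\ln\ln d}$. Appendix~\ref{app:box} proves the corollary and this claim.

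Theorem~\ref{thm:main} needs no hypothesis, so one might expect the same of Theorem~\ref{thm:horizon}. This is false, as we show in Appendix~\ref{app:counter}.

\begin{theorem}\label{thm:counter}
For every $C$ there are a horizon $T$ and a group pair, with identical columns and $\Phi=\Phi'=\ell_{3/2}^d$, such that $S_T>C(A_T+B_T)$.
\end{theorem}

\section{Batch learning and kernel learning}\label{sec:batch}

Fix a sample $\bX_1,\dots,\bX_n$, and write $\bY(x)=\sum_tx_t\bX_t$ for $x\in\reals^n$. The empirical Rademacher complexity of the comparison class is $\mc R=\frac1n\E\|\bY(\eps)\|'$. Define
\[
\hat A=\frac1n\max_{u_i\in\mc W_i}\E\,\Phi'\big((\inner{u_i,\bY^i(\eps)})_i\big),
\qquad
\hat B=\frac1n\,\Phi'\big((\E\,\Psi_i'(\bY^i(\eps)))_i\big).
\]
Thus $\hat A$ is the largest complexity of a subclass with fixed column directions. Likewise, $\hat B$ is the largest complexity of a subclass with fixed bounds on the column lengths.

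\begin{theorem}[Generalization]\label{thm:batch}
For every group norm and every sample,
\[
\max\{\hat A,\hat B\}\le\mc R\le\tfrac{\pi^2}{2}\hat A+\tfrac\pi2\hat B .
\]
\end{theorem}

\begin{proof}
The lower bound follows from the monotonicity and convexity of $\Phi'$.

For the upper bound, let $G(x)=(\Psi_i'(\bY^i(x)))_i$. Let $\omega$ and $\varphi$ be independent and uniform on $[-\pi,\pi]^n$. The variables $\cos\omega_t$ are independent, symmetric and bounded by $1$, with $\E|\cos\omega_t|=2/\pi$. By convexity,
\[
n\mc R\le\tfrac\pi2\,\E\,\Phi'(G(\cos\omega)),\qquad \Phi'(\E\,G(\cos\omega))\le n\hat B .
\]
Modulo $2\pi$, the vector $\omega+\varphi$ is an independent copy of $\omega$. Therefore
\[
\E\,\Phi'\big(G(\cos\omega)-\E G(\cos\omega)\big)
\le\int_0^1\E\,\Phi'\Big(\frac{d}{ds}G(\cos(\omega+s\varphi))\Big)\,ds .
\]
Put $\vartheta=\omega+s\varphi$ modulo $2\pi$. Choose measurably a subgradient $u_i(\vartheta)\in\mc W_i$ of $\Psi_i'$ at $\bY^i(\cos\vartheta)$. The derivative exists for almost every $s$, and where it exists its $i$th coordinate is
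\[
-\sum_t\varphi_t\sin\vartheta_t\,\inner{u_i(\vartheta),\bX_t^i}.
\]
For fixed $s$, the vector $\vartheta$ is independent of $\varphi$. Given $\vartheta$, the $u_i$ are fixed, and the variables $\varphi_t\sin\vartheta_t$ are independent, symmetric and bounded by $\pi$. By convexity, replacing them by $\pi\eps_t$ can only increase the expectation. So the integrand is at most $\pi n\hat A$, and the theorem follows.
\end{proof}

To apply this to kernel learning, let $K_1,\dots,K_d$ be the Gram matrices of the base kernels. Let $\mc M\subset\reals_+^d$ be any compact set of weights on which no coordinate vanishes identically. Consider the functions of norm at most $1/\gamma$ for some combined kernel with weights $\mu\in\mc M$. Their Rademacher complexity is $\frac1{\gamma n}\E\max_{\mu}(\sum_i\mu_i\,\eps^\top K_i\eps)^{1/2}$. Take Euclidean columns $\bY^i(\eps)=K_i^{1/2}\eps$ and $\Phi'(y)=\gamma^{-1}\max_\mu(\sum_i\mu_iy_i^2)^{1/2}$. Theorem~\ref{thm:batch} and Khintchine's inequality give the following.

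\begin{corollary}[Kernel learning]
On every sample, the Rademacher complexity of this class satisfies
\[
\gamma n\,\mc R\asymp\max_{\mu\in\mc M}\Big(\sum_i\mu_i\,\mathrm{Tr}K_i\Big)^{1/2}
+\max_{z_iz_i^\top\preceq K_i}\E\max_{\mu\in\mc M}\Big(\sum_i\mu_i\inner{z_i,\eps}^2\Big)^{1/2}.
\]
\end{corollary}

When $\mc M$ is the simplex, the last term is at most $(2\ln(2d)\max_i\lambda_{\max}(K_i))^{1/2}$. This recovers the bound of \citet{MPR}, and hence that of \citet{KST}, up to constants.

{\small

}

\appendix

\section{Technical Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Size.}
The set of all $(\W,w)$ with $w$ feasible for $\W$ is compact and convex. The objective in \eqref{eq:F} is nonnegative and lower semicontinuous on this set. So the minimum is attained and $F$ is closed. Since $f_i\le c_i^2$, we have $P_i\le\sqrt2\gamma_iw_i$. Since $w\in\mc B$, this gives $\Theta(P)\le b$. Therefore
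\[
F\le\frac{\alpha^2}{2\theta}+\frac{b^2}{2(1-\theta)}=\frac{(\alpha+b)^2}2 .
\]

\paragraph{Strong convexity.}
Take $\W_+,\W_-$ in the comparison class, with minimizers $w^+,w^-$. Write $\W_\pm=\W\pm\Delta$ and $w^\pm=w\pm\delta$. Then $w$ is feasible for $\W$. Put $P^\pm=P(\W_\pm,w^\pm)$, $\bar P=\half(P^++P^-)$ and $P=P(\W,w)$.

Consider a column $i$ with $w_i>0$. Write $\W^i_\pm=w_i^\pm u^\pm$ with $u^\pm\in\mc W_i$, and set
\[
\lambda_\pm=\frac{w_i^\pm}{2w_i},\qquad u=\lambda_+u^++\lambda_-u^-,\qquad D=\Psi_{i\star}(u^+-u^-),\qquad \eta_i=2w_i\lambda_+\lambda_-D .
\]
Then $\lambda_++\lambda_-=1$ and $\W^i=w_iu$. Moreover,
\[
\Delta^i=w_i(\lambda_+u^+-\lambda_-u^-)=\delta_iu+2w_i\lambda_+\lambda_-(u^+-u^-),
\]
so $\Psi_{i\star}(\Delta^i)\le\rho_i|\delta_i|+\eta_i$. If $w_i=0$, column $i$ vanishes in both matrices, and we set $\eta_i=0$. Since $\Phi_\star\le\Theta$,
\begin{equation}\label{eq:split}
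\|\Delta\|_\star^2\le\big(\Phi_\star(\rho\delta)+\Theta(\eta)\big)^2\le\frac{\Phi_\star(\rho\delta)^2}{\theta}+\frac{\Theta(\eta)^2}{1-\theta}.
\end{equation}

Strong convexity of $f_i$ gives $\bar P_i\ge P_i+w_i\lambda_+\lambda_-D^2/(2c_i)$. Square this, and use $P_i\ge c_iw_i$ and $4\lambda_+\lambda_-\le1$:
\[
\bar P_i^2\ge P_i^2+w_i^2\lambda_+\lambda_-D^2\ge P_i^2+\eta_i^2 .
\]
By convexity of $\Theta^2$, monotonicity and Lemma~\ref{lem:theta},
\[
\half\Theta(P^+)^2+\half\Theta(P^-)^2\ge\Theta(\bar P)^2\ge\Theta(P)^2+\Theta(\eta)^2 .
\]
The dual of $\Phi(\cdot/\rho)$ is $\Phi_\star(\rho\,\cdot)$, so $\half g(w^+)+\half g(w^-)\ge g(w)+\half\Phi_\star(\rho\delta)^2$. Add the last two inequalities with the weights in \eqref{eq:F}, and apply \eqref{eq:split}. This yields
\[
\half F(\W_+)+\half F(\W_-)\ge F(\W)+\half\|\Delta\|_\star^2 .
\]
Letting $\alpha\to A$ and $\gamma_i\to\Gamma_i$ proves $\Gamma\le A+\sqrt2B$.

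\paragraph{The bound $\Gamma\ge A$.}
Choose $u_i\in\mc W_i$ with $\Psi_{i\star}(u_i)=\rho_i$. The linear map $w\mapsto(w_iu_i)_i$ sends $\mc B$ into the comparison class, and $\|(w_iu_i)_i\|_\star=\Phi_\star(\rho w)$. Composing any regularizer with this map gives a regularizer of the same size for the outer pair.

\paragraph{The bound $\Gamma\ge B/\sqrt8$.}
Let $v=\frac1K\sum_{k=1}^Ka_k^2$ with $a_k\ge0$ and $\Phi(a_k)\le1$. Such points are dense in $\mc V$. For each column, fix a tree $x^i$ attaining $S^i_n$. We build a matrix tree with $n$ blocks of $K$ rounds, driven by signs $\eps_{j,k}$.

Let $\xi^i_j=\sum_k\eps_{j,k}a_{k,i}$. Let $s^i_j$ be its sign, with $s_j^i=\eps_{j,1}$ if $\xi^i_j=0$. In round $k$ of block $j$, let column $i$ be $a_{k,i}\,x^i_j(s^i_1,\dots,s^i_{j-1})$. This matrix has norm at most $1$. Column $i$ of the signed sum is $\bY^i=\sum_j\xi_j^ix_j^i$.

Flipping all the signs of block $j$ flips $s_j^i$ and preserves $|\xi^i_j|$. So, for each $i$, the $s^i_j$ are independent uniform signs, independent of the $|\xi^i_j|$. Condition on these signs and apply Jensen's and Khintchine's inequalities:
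\[
\E\,\Psi_i'(\bY^i)\ge\E|\xi_1^i|\cdot S_n^i\ge\sqrt{Kv_i/2}\ S^i_n .
\]
By Corollary~\ref{cor:universal} and Jensen's inequality for $\Phi'$,
\[
\Gamma\sqrt{nK}\ge\E\|\bY\|'\ge\Phi'\big((\sqrt{Kv_i/2}\ S_n^i)_i\big).
\]
Divide by $\sqrt{nK}$, let $n\to\infty$, and apply Corollary~\ref{cor:universal} in each column. We get $\Gamma\ge\Phi'((\Gamma_i\sqrt{v_i})_i)/\sqrt8$. Taking the supremum over $v$ finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:smooth}}\label{app:smooth}

Put $\kappa_j=\sigma_j/2$ and $\|\cdot\|=\|\cdot\|_{\Psi,\Phi}$. Smoothness at the origin forces $\kappa_j\ge1$.

\paragraph{(a).}
From $\Phi_\star\le\Theta\le R\Phi_\star$ we get $\Phi_\star/R\le\hat\Phi_\star\le\Phi_\star$, which is the first claim. Let $L=R\sqrt{\kappa_1}+\sqrt{\kappa_2}$. By duality, it suffices to show that
\[
F(\W)=\frac{L^2}2\hat\Phi_\star(z)^2=\frac{\kappa_2\Phi_\star(z)^2}{2\theta}+\frac{\kappa_1\Theta(z)^2}{2(1-\theta)},\qquad z_i=\Psi_\star(\W^i),
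\]
is $1$-strongly convex with respect to $\|\cdot\|_\star$.

Use the notation of Appendix~\ref{app:main}, now with $w_i^\pm=\Psi_\star(\W^i_\pm)$ and $\Psi_\star(u^\pm)=1$. Then \eqref{eq:split} holds with $\rho_i=1$. Since $\half\Psi_\star^2$ is $1/\kappa_1$-strongly convex, $\Psi_\star(u)^2\le1-\lambda_+\lambda_-D^2/\kappa_1$. As $z_i=w_i\Psi_\star(u)$, this gives $\kappa_1w_i^2\ge\kappa_1z_i^2+\eta_i^2$. In particular $w\ge z$. By Lemma~\ref{lem:theta} and the strong convexity of $\half\Phi_\star^2$,
\begin{align*}
\tfrac{\kappa_1}2\big(\Theta(w^+)^2+\Theta(w^-)^2\big)&\ge\kappa_1\Theta(z)^2+\Theta(\eta)^2,\\
\tfrac{\kappa_2}2\big(\Phi_\star(w^+)^2+\Phi_\star(w^-)^2\big)&\ge\kappa_2\Phi_\star(z)^2+\Phi_\star(\delta)^2 .
\end{align*}
Together with \eqref{eq:split}, these prove the claim.

\paragraph{(b).}
Suppose that a norm $\Lambda\ge\|\cdot\|$ has a $\sigma$-smooth square. Then $\sigma\Lambda_\star^2/4$ is a regularizer, and $\Gamma^2\le\sigma/2$. So it suffices to find admissible norms $\Psi$ along which the lower limit of $\Gamma$ is at least $R\sqrt{\kappa_1}$.

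Let $p=\kappa_1+1$, and let $\Psi$ be the $L_p$ norm of the uniform measure on $\{\pm1\}^T$. Let $r_1,\dots,r_T$ be the coordinate functions. Take $v=\frac1K\sum_ka_k^2$ as in Appendix~\ref{app:main}, and extend $a_1,\dots,a_K$ periodically. In each column, form the Riesz product
\[
\bY_0^i=1,\qquad \bY^i_t=\bY_{t-1}^i+\eps_t\bX_t^i,\qquad \bX^i_t=a_{t,i}\,r_t\,\bY^i_{t-1}/s_{t-1,i},\qquad s_{t,i}=\Psi(\bY^i_t).
\]
Then $\Psi(\bX_t^i)=a_{t,i}$. The function $r_t$ is independent of $\bY^i_{t-1}$, so
\[
s_{t,i}=\big(\half|s_{t-1,i}+a_{t,i}|^p+\half|s_{t-1,i}-a_{t,i}|^p\big)^{1/p},
\]
which does not depend on $\eps$ or $T$. Since $p\ge2$, we have $s_{t,i}^2\ge s_{t-1,i}^2+a_{t,i}^2$, so $s_{t,i}\to\infty$ if $v_i>0$. Taylor expansion then gives $s_{t,i}^2-s_{t-1,i}^2=(p-1)a_{t,i}^2+o(1)$. Hence $s_{T,i}^2/T\to\kappa_1v_i$, and this also holds if $v_i=0$. By Corollary~\ref{cor:universal},
\[
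\Gamma\ge\frac{\E\|\bY_T-\bY_0\|}{\sqrt T}\ge\frac{\Phi(s_T)-\Phi(s_0)}{\sqrt T}\ \longrightarrow\ \sqrt{\kappa_1}\,\Phi(\sqrt v).
\]
Finally, choose $v$ with $\Phi(\sqrt v)$ arbitrarily close to $R$.

\paragraph{(c), upper bound.}
Let $Q(x)=\Phi(\sqrt{|x|})^2$, which is an absolute norm. Given $\bY$ and $\bH$, put
\[
a_i=\Psi(\bY^i),\qquad h_i=\Psi(\bH^i),\qquad x_i^\pm=\Psi(\bY^i\pm\bH^i)^2-a_i^2-\kappa_1h_i^2 .
\]
Smoothness gives $x_i^+\le-x_i^-$, and the triangle inequality gives $x_i^\pm\le2a_ih_i$. So the interval $[x_i^+,-x_i^-]$ contains a point $2t_ia_ih_i$ with $|t_i|\le1$. Hence
\[
\half\sum_\pm\|\bY\pm\bH\|^2\le\half\sum_\pm Q(a^2+\kappa_1h^2\pm2tah).
\]
The right side is convex in $t$, so it is largest at some $t\in\{\pm1\}^d$. There the argument of $Q$ equals $(a\pm th)^2+(\kappa_1-1)h^2$. The right side is therefore at most
\[
\half\sum_\pm\Phi(a\pm th)^2+(\kappa_1-1)\Phi(h)^2\le\Phi(a)^2+(\kappa_1+\kappa_2-1)\Phi(h)^2 .
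\]

\paragraph{(c), lower bound.}
Let $c=(\kappa_1-1)/(\kappa_1+1)$, and define $\Psi$ on $\reals^2$ by $\Psi_\star^2=(1-c)\|\cdot\|_2^2+c\|\cdot\|_1^2$. Since $\Psi_\star^2\le(1+c)\|\cdot\|_2^2$, the function $\half\Psi_\star^2$ is $1/\kappa_1$-strongly convex with respect to $\Psi_\star$. So $\Psi^2$ is $\sigma_1$-smooth.

Let $M=\left(\begin{smallmatrix}1&c\\c&1\end{smallmatrix}\right)$. We have $\Psi_\star(w)^2\ge w^\top Mw$, with equality for $w\ge0$. Hence $\Psi(y)^2=y^\top M^{-1}y$ on the cone spanned by $(1,c)$ and $(c,1)$. Take a unit vector $y$ in the interior of this cone, and the unit vector $h=(1,-c)$. For small $t$,
\[
\Psi(y\pm th)^2=1\pm2t\beta+t^2\mu,\qquad \beta=y^\top M^{-1}h,\qquad \mu=\frac{1+3c^2}{1-c^2}=\kappa_1-\frac{2c}{1+c}.
\]
Let $\Phi=\ell_p^2$ with $p=\kappa_2+1$, and let $\bY=(y,y)$ and $\bH=(h,-h)$. Taylor expansion gives
\[
\|\bY\pm t\bH\|^2=\|\bY\|^2+t^2\big(\mu+(p-2)\beta^2\big)\|\bH\|^2+O(t^4).
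\]
As $y\to(1,c)$ we have $\beta\to1$. The coefficient then tends to $\mu+\kappa_2-1>\kappa_1+\kappa_2-2$. \qed

\subsection{Proof of Theorem~\ref{thm:horizon}}\label{app:horizon}

The next lemma turns a bound in expectation into a bound on every path. It combines Burkholder's method \citep[see][]{FRS} with the doubling trick.

\begin{lemma}\label{lem:path}
Let $(\Psi,\Psi')$ be a pair of radius $\rho$, and let $N$ be an absolute norm on $\reals^T$. For a tree $x$, write $a=a(\eps)=(\Psi(x_t))_t$. Suppose that
\begin{equation}\label{eq:hyp}
\E\,\Psi'\Big(\sum_t\eps_tx_t\Big)\le\max_\eps N(a(\eps))\qquad\text{for every tree of depth }T.
\end{equation}
Then for each tree $x$ there is a scalar tree $b$, with $|b_t|\le\rho a_t$, such that
\[
\Psi'\Big(\sum_t\eps_tx_t\Big)\le\sum_t\eps_tb_t+4N(a)\qquad\text{for all }\eps .
\]
If $N(a)\le\lambda$ for all $\eps$, the statement also holds with $\lambda$ in place of $4N(a)$.
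\end{lemma}

\begin{proof}
We prove the last statement first. Let $V_t(y;a_{1:t})$ be the supremum of $\E\,\Psi'(y+\sum_{s>t}\eps_sx'_s)$ over trees $x'$ whose lengths, appended to $a_{1:t}$, keep $N\le\lambda$ on every path. Then $V_0(0)\le\lambda$, $V_T=\Psi'$, and each $V_t$ is $\rho$-Lipschitz in $y$. Joining two trees below the root $x_t$ shows that
\[
\half V_t(y+x_t;a_{1:t})+\half V_t(y-x_t;a_{1:t})\le V_{t-1}(y;a_{1:t-1}).
\]
With $y=\sum_{s<t}\eps_sx_s$, put $b_t=\half V_t(y+x_t;a_{1:t})-\half V_t(y-x_t;a_{1:t})$. Then $|b_t|\le\rho a_t$, and $V$ grows by at most $\eps_tb_t$ in round $t$. Summing over $t$ proves the claim.

In general, assign round $t$ to phase $j\in\mathbb Z$ if $N(a_1,\dots,a_t,0,\dots,0)\in(2^{j-1},2^j]$. The phase is known before $\eps_t$, and unassigned rounds have $x_t=0$. The tree that keeps only the rounds of phase $j$ has $N\le2^j$ on every path. Apply the first part to it; the resulting $b_t$ vanish outside phase $j$. Now add the inequalities for the phases that occur on a given path. The corresponding numbers $2^j$ sum to at most $4N(a)$.
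\end{proof}

\paragraph{Lower bounds.}
Choose $x_i$ with $\Psi_i(x_i)=1$ and $\Psi_i'(x_i)=\rho_i$. The map $b\mapsto(b_ix_i/\rho_i)_i$ carries both norms of the outer pair isometrically to those of the group pair. So $S_T\ge A_T$. Next, fix $a_1,\dots,a_T$ and place in column $i$ a tree attaining $S^i(a_{1,i},\dots,a_{T,i})$. Jensen's inequality for $\Phi'$ gives $S_T\ge B_T$.

\paragraph{A common upper bound.}
Suppose that column $i$ satisfies \eqref{eq:hyp} with a norm $N_i$. Apply Lemma~\ref{lem:path} to each column of a matrix tree with $\|\bX_t\|\le1$. The scalar trees together form a tree in $\reals^d$ with $\Phi(b_t/\rho)\le1$. By monotonicity and the triangle inequality for $\Phi'$,
\begin{equation}\label{eq:common}
S_T\le A_T+4\max_{\Phi(a_t)\le1}\Phi'\big((N_i(a_{1,i},\dots,a_{T,i}))_i\big).
\end{equation}

\paragraph{(a).}
Suppose that a tree in column $i$ has $\sum_ta_t^2\le T$ on every path. Lemma~\ref{lem:U} gives
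\[
\E\,\Psi_i'\Big(\sum_t\eps_tx_t\Big)\le S^i_T+\frac{S^i_T}T\,\E\sum_t(1+a_t)^2\le5S_T^i .
\]
By homogeneity, \eqref{eq:hyp} holds with $N_i(a)=5S_T^i\|a\|_2/\sqrt T$. If $\Phi$ is a Q-norm and $\Phi(a_t)\le1$ for all $t$, then $(\frac1T\sum_ta_t^2)^{1/2}$ also lies in the unit ball of $\Phi$. So \eqref{eq:common} gives the first inequality. The second follows by taking constant sequences in $B_T$.

\paragraph{(b).}
Consider one column $\ell_r^m$. Put $(p,k)=(r,m)$ if $r\le2$, and $(p,k)=(1,\lfloor\min\{r,1+\log_2m\}\rfloor)$ if $r>2$. Define
\[
N(a)=\max\Big(\sum_{j=1}^k\|a_{I_j}\|_2^p\Big)^{1/p},
\]
where the maximum is over partitions of $\{1,\dots,T\}$ into $k$ possibly empty sets $I_j$. We show that $N(a)\le\sqrt8\,S^i(a)$ and that \eqref{eq:hyp} holds with $4N$. Then \eqref{eq:common} proves (b), because $16\sqrt8<46$.

There are unit vectors $e_1,\dots,e_k$ with $\|\sum_jc_je_j\|_r\ge\half\|c\|_p$ for all $c$. For $r\le2$, take the standard basis. For $r>2$, index $2^{k-1}\le m$ coordinates by the $s\in\{\pm1\}^k$ with $s_1=1$, and let $e_j(s)=2^{-(k-1)/r}s_j$. One coordinate of $\sum_jc_je_j$ then has absolute value at least $\half\|c\|_1$. Now take $x_t=a_te_j$ for $t\in I_j$. Jensen's and Khintchine's inequalities give $S^i(a)\ge N(a)/\sqrt8$.

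Next, every tree satisfies
\begin{equation}\label{eq:two}
\E\Big\|\sum_t\eps_tx_t\Big\|_r\le\min\Big\{\Big(\E\sum_ta_t^p\Big)^{1/p},\ 2k^{1/p-1/2}\Big(\E\sum_ta_t^2\Big)^{1/2}\Big\}.
\end{equation}
The first bound is \eqref{eq:clarkson} for $r\le2$ and the triangle inequality for $r>2$. For $r\le2$, the second follows by comparison with $\ell_2^m$. For $r>2$, let $q=\min\{r,k+1\}\ge2$. Either $q=r$ or $m<2^k$, so $\|\cdot\|_r\le\|\cdot\|_q\le2\|\cdot\|_r$. The second bound now follows from the $2k$-smoothness of $\|\cdot\|_q^2$.

Finally, suppose that $N(a)\le\lambda$ on every path, and put $\zeta=\lambda k^{-1/p}$. Fewer than $k$ of the $a_t$ exceed $\zeta$, since otherwise $N(a)>\lambda$. Placing them in different sets shows that $\sum_{a_t>\zeta}a_t^p\le\lambda^p$. Also $\sum_{a_t\le\zeta}a_t^2\le2k\zeta^2$. Otherwise, greedy grouping would give $k$ disjoint sets with $\zeta^2<\|a_I\|_2^2\le2\zeta^2$, and again $N(a)>\lambda$. Split the tree according to whether $a_t>\zeta$, and apply one bound of \eqref{eq:two} to each part. The total is at most $(1+\sqrt8)\lambda\le4\lambda$. \qed

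\subsection{Proof of Corollary~\ref{cor:box} and of the claim after it}\label{app:box}

By Theorem~\ref{thm:horizon}(a), it suffices to show that $A_T\asymp\Phi'(h)$. Let $Y=\sum_t\eps_tb_t$ with $\|b_t\|_\infty\le1$, and let $Y^*$ be the decreasing rearrangement of $|Y|$.

Each $Y_i$ is subgaussian with variance parameter $T$. So $Z=\frac1d\sum_i\exp(Y_i^2/4T)\ge1$ has $\E Z\le\sqrt2$. We have $(Y_j^*)^2\le4T\ln(dZ/j)$ and $Y_j^*\le T$. Hence $Y^*_j\le2h_j\sqrt{1+\ln Z}$, which gives $A_T\le3\Phi'(h)$.

For the lower bound, average over sequences $b$ whose entries are independent signs. The $Y_i$ then become independent simple random walks. By the Paley--Zygmund inequality, a sum of $l$ signs is at least $\sqrt l/2$ with probability at least $3/32>1/11$. Splitting the walk into $k\le T$ nearly equal blocks gives $\mathbb P(Y_i\ge\sqrt{kT/8})\ge11^{-k}$.

For $j\le d/11$, take $k=\min\{T,\lfloor\log_{11}(d/j)\rfloor\}$. The number of $i$ with $Y_i\ge\sqrt{kT/8}$ is binomial with mean at least $j$, so it is at least $j$ with probability at least $\half$. Thus $\E Y_j^*\gtrsim h_j$. If $d<11$, the same holds for $j=1$ by Khintchine's inequality. So it holds for all $j\le J$, for some $J\ge d/22$. By symmetry, convexity and the monotonicity of $h$,
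\[
A_T\ge\Phi'(\E Y^*)\gtrsim\Phi'(h_1,\dots,h_J,0,\dots,0)\ge\Phi'(h)/22 .
\]
This proves the corollary.

Now let $\Lambda$ be an absolutely symmetric norm that dominates the $\Phi'$ of the example, with $\Lambda^2$ being $\sigma$-smooth with respect to $\Lambda$. Let $\phi(n)$ be the $\Lambda$-norm of a vector with $n$ ones and zeros elsewhere. The data have radius $\phi(d)$ in the resulting group norm. So the bound of \citet{KST} has order at least $\phi(d)\sqrt{\sigma T}$.

Put $L=\lceil2\sigma\rceil$ and suppose $2^Ln\le d$. Take $L$ sign vectors supported on $2^L$ blocks of size $n$, constant on each block, with every sign pattern occurring on one block. Every signed sum of these vectors has norm at least $L\phi(n)$. Smoothness gives $L\phi(n)\le\sqrt{\sigma L/2}\,\phi(2^Ln)$, so $\phi(2^Ln)\ge2\phi(n)$. Consequently,
\[
\phi(d)\ge\max\big\{1,\ 2^{\lfloor(\log_2d)/L\rfloor}/\sqrt{\ln d}\big\}.
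\]
For large $d$, either $L\ge\log_2d/\log_2\ln d$ or $\phi(d)\ge\half\sqrt{\ln d}$. In both cases $\phi(d)\sqrt\sigma\gtrsim\sqrt{\ln d/\ln\ln d}$. \qed

\subsection{Proof of Theorem~\ref{thm:counter}}\label{app:counter}

We build a column in which the useful step length depends on the earlier signs, so that no schedule fixed in advance can follow it. Encoding the past in the length of the next block is an idea of \citet{MR}.

\paragraph{The column.}
Fix an integer $K\ge2$. Choose integers $K^{36}\le n_1<n_2<\cdots$ growing so fast that, with $\delta_j=n_j^{-2/3}$, the intervals $J_j=[16^{-j}\delta_j,16^j\delta_j]$ are disjoint. Build a finite rooted tree with $K$ levels of internal nodes, numbered in breadth-first order. Node $j$ has $2^{n_j}$ outgoing edges, labelled by $\{\pm1\}^{n_j}$.

A vector $y$ has one block $y_j\in\reals^{n_j}$ for each internal node. Let $\Psi=\|\cdot\|_1$ and
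\[
\Psi'(y)=\max_{\text{root-to-leaf paths}}\Big|\sum_{j\text{ on the path}}n_j^{-1/3}\inner{s_j,y_j}\Big|,
\]
where $s_j$ labels the edge by which the path leaves node $j$. If $\Psi'(y)=0$, then all blocks vanish, by induction from the last level upward. So $\Psi'$ is a norm. The radius of the pair is at most $1$.

\paragraph{Fixed schedules.}
We claim that this column has $S(a)\le6\|a\|_{3/2}$ for every $a$. Let $\|a\|_{3/2}=1$ and $\|x_t\|_1\le a_t$. Split block $j$ of $\sum_t\eps_tx_t$ as $Y_j^++Y_j+Y_j^-$, according to whether $a_t$ lies above, in or below $J_j$. Then
\[
n_j^{-1/3}\|Y_j^+\|_1\le n_j^{-1/3}(16^j\delta_j)^{-1/2}=4^{-j},
\qquad
n_j^{-1/3}\,\E\|Y_j^-\|_1\le n_j^{1/6}(16^{-j}\delta_j)^{1/4}=2^{-j}.
\]
The first bound is the triangle inequality. The second uses $\|\cdot\|_1\le\sqrt{n_j}\|\cdot\|_2$ and the orthogonality of the increments. Summed over all nodes, these parts contribute at most $4/3$.

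Let $m_j=\sum_{a_t\in J_j}a_t^{3/2}$, so that $\sum_jm_j\le1$. Let $Z_j=n_j^{-1/3}\|Y_j\|_1\le\|Y_j\|_{3/2}$. By \eqref{eq:clarkson} and the last statement of Lemma~\ref{lem:path}, applied in $\ell_{3/2}$,
\[
0\le Z_j\le m_j^{2/3}+\sum_{a_t\in J_j}\eps_tb_t
\]
for a scalar tree with $|b_t|\le a_t$. Hence $\E Z_j^2\le2m_j^{4/3}$. Call node $j$ \emph{heavy} if $m_j\ge K^{-6}$, and \emph{light} otherwise. There are at most $K^6$ heavy nodes. We bound the contribution of the $Y_j$ to all paths simultaneously, in three parts.
\begin{itemize}
\item The light nodes of a path contribute at most $K\max_{j\text{ light}}Z_j$. Its expectation is at most $K(2\sum_{j\text{ light}}m_j^{4/3})^{1/2}\le\sqrt2$.
\item The last heavy node of a path contributes at most $\max_jZ_j$, whose expectation is at most $\sqrt2$.
\item At any other heavy node $j$, the path takes an edge $s$ leading to a heavy descendant. There are at most $K^{12}$ such pairs $(j,s)$, and they do not depend on $\eps$. Each satisfies $\E|n_j^{-1/3}\inner{s,Y_j}|\le n_1^{-1/3}\|a\|_2\le K^{-12}$. Together they contribute at most $1$ in expectation.
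\end{itemize}
Since $4/3+2\sqrt2+1<6$, the claim follows. For $\Phi=\Phi'=\ell_{3/2}^d$ it gives $B_T\le6T^{2/3}$, and \eqref{eq:clarkson} gives $A_T\le T^{2/3}$.

\paragraph{An adaptive schedule.}
In one column, start at the root. At node $j$, play the $n_j$ basis vectors of block $j$ in turn, each multiplied by $\delta_j$. Then follow the edge labelled by the observed signs. On reaching a leaf, the signed sum has $\Psi'\ge K$. Call $\Psi(x_t)^{3/2}$ the \emph{cost} of a step. A step at node $j$ costs $1/n_j\le\half$, so the whole run costs $K$.

Let $d$ be the largest possible number of steps in a run, and use $d$ columns. In each round, advance by one step a set of unfinished columns whose next steps have total cost in $[\half,1]$. Such a set can be chosen greedily unless the next steps of all unfinished columns cost less than $\half$ in total. In that case, advance all of them. The remaining columns receive zero. Every matrix played then has $\|\bX_t\|\le1$.

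There are at most $2dK$ rounds of the first kind. There are at most $d$ rounds of the second kind, because each of them advances the column that finishes last. So all columns finish within $T=3dK$ rounds, and
\[
S_T\ge Kd^{2/3}=3^{-2/3}K^{1/3}T^{2/3}\ge\frac{3^{-2/3}}7\,K^{1/3}(A_T+B_T).
\]
Taking $K$ large proves the theorem. \qed

\end{document}
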